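\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,centering]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
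\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title[Optimal effective equations for adaptive SGD]{Optimal effective equations for adaptive SGD: an entropy obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well a stochastic differential equation can reproduce $N$ steps of RMSprop under the square root scaling rule, when the gradient noise is Gaussian with constant diagonal covariance. The equation may depend on the learning rate and may carry hidden variables. We prove that, among all uniformly Lipschitz equations of dimension $o(N/\log N)$, the order-1 equation of Malladi et al.\ is asymptotically the closest in total variation to the trajectory of the parameters. The optimal distance is explicit and positive. The equation of Callisti, Romito and Triggiano, which drives the second momentum with an independent Brownian motion, is strictly farther. The bound on the dimension is sharp up to the logarithm. We also show that the order-2 theorem stated for RMSprop in this regime fails, and we bound from below the weak error of every equation in the class. The proofs rest on an entropy estimate for how much of its recent noise a diffusion can remember.
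\end{abstract}
\maketitle

\section{Introduction}

Adaptive variants of Stochastic Gradient Descent (SGD), such as RMSprop \cite{TH} and Adam \cite{KB}, divide each step by the root of a running average of squared gradients, called the second momentum. For small learning rates they are commonly studied through stochastic differential equations (SDEs), following the method of stochastic modified equations of Li, Tai and E \cite{LTE}.

Malladi, Lyu, Panigrahi and Arora \cite{MLPA} obtained equations of weak order 1 under the square root scaling rule. In these equations the second momentum has no noise of its own. Callisti, Romito and Triggiano \cite{CRT} observed that the squared gradient noise fluctuates like a Brownian motion independent of the one that drives the parameters. They added this Brownian motion to the equations in order to reach order 2.

We ask how much can be gained by refinements of this kind. We allow any correction of the coefficients, further Brownian motions, and a growing number of auxiliary variables. Our main result is that, for the law of the parameter trajectory of RMSprop, nothing is gained until the equation has almost as many variables as the algorithm has steps.

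The reason is that in the algorithm the second noise is a function of the steps already taken. It is fed back, so that a run of long steps is followed by shorter ones. To imitate this, an SDE must store each increment until it has been squared, and then erase it or move to a fresh coordinate. We show that the entropy of the solution limits how often this can be done.

\subsection{Related work}

Obstructions to modified SDEs of high order were found by Shardlow \cite{Sha} and Zygalakis \cite{Zyg}; see \cite[Section 3.3]{LSZH} for SGD. These arguments match Taylor coefficients. They concern smooth equations, on the state space of the scheme, that are expanded in powers of the step. They do not cover hidden variables or coefficients that oscillate on small scales.

The closest earlier work is on GARCH models, where one noise also produces two independent Brownian motions in the limit (Nelson \cite{Nel}). Wang \cite{Wang} proved that GARCH is not statistically equivalent to its diffusion limit; see also \cite{BWZ}. Our likelihood expansion is of the same type as his. Those papers compare the discrete model with one given diffusion, whereas we minimise over all diffusions of a given size. For recursions with additive Gaussian noise, such as plain SGD, the whole trajectory can be approximated in total variation (compare \cite{MN}). Our obstruction is therefore caused by adaptivity.

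For a \emph{fixed} continuous It\^o process, the error in the realised quadratic variation is asymptotically driven by an independent Brownian motion \cite{JP}. We need a version that is uniform over equations changing with the step, and such a version is false for general It\^o processes. To prove it we borrow two ideas: the link between entropy and volume contraction in stochastic flows \cite{Bax}, and the control of time-reversed drifts by entropy \cite{Fol}. The interpretation as a cost of erasure is Landauer's \cite{Lan}.

\subsection{Limitations and further developments}

The exact constant is obtained for Gaussian noise with constant diagonal covariance. For Adam we treat the two momenta, and not the parameters alone. Total variation on trajectories is a stronger notion than weak order, and our results do not contradict the order-2 theorem of \cite{CRT} in the ballistic regime. We do not prove that the weak error bounds of Theorem~\ref{t:weak} are attained, nor that the tolerance $o(\tau)$ in Theorem~\ref{t:main} is the largest possible.

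\subsection{Contributions}
For $N$ steps of size $\tau=T/N$ we prove the following.
\begin{enumerate}
\item The total variation distance between RMSprop and its order-1 equation tends to an explicit constant $D\in(0,1)$, independent of the loss (Theorem~\ref{t:first}).
\item No equation of dimension $n$ and stiffness $\Lambda$ with $n(\Lambda+\log N)=o(N)$ does better. The equation with an independent Brownian motion does strictly worse, while $O(N)$ variables suffice for an exponentially small error (Theorem~\ref{t:main}).
\item For the momenta of Adam the distance tends to 1 (Theorem~\ref{t:adam}).
\item On mixed moments of the parameters, uniformly Lipschitz equations of bounded dimension cannot exceed order 2 for Gaussian noise, or order $3/2$ for symmetric two-point noise (Theorem~\ref{t:weak}).
\end{enumerate}

\subsection{A toy model}\label{s:toy}

The mechanism is already visible in one dimension with a flat loss. Let $(\xi_k)$ be independent standard Gaussian variables, $\theta_0=0$, $u_0=1$, and
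\begin{equation}\label{eq:toy}
 \theta_{k+1}=\theta_k-\frac{\sqrt\tau\,\xi_k}{\sqrt{u_k}+\epsilon},\qquad
 u_{k+1}=(1-\tau)u_k+\tau\xi_k^2 .
\end{equation}
We argue informally first. For $\epsilon=0$ the realised quadratic variation almost telescopes:
\[
 \sum_{k<N}(\theta_{k+1}-\theta_k)^2=T+\sum_{k<N}\frac{u_{k+1}-u_k}{u_k}\approx T+\log u_N .
\]
Its variance is about $\tau(1-e^{-2T})$. The order-1 equation is a Brownian motion, for which the same variance is $2\tau T$. An independent noise in $u$ raises it to about $4\tau T$ for large $T$. Thus the fluctuations of $u$ lower the variance in the algorithm and raise it in the SDE. The same sign appears at a single time.

\begin{proposition}\label{p:toy}
For every $\epsilon\ge0$ and $T>0$ there is $c>0$ such that, for $N$ large and $N/2\le k\le N$, the solution of \eqref{eq:toy} satisfies $\E\theta_k^4-3(\E\theta_k^2)^2\le-c\tau$.
\end{proposition}

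\begin{remark}\label{r:false}
Model \eqref{eq:toy} satisfies the hypotheses of \cite[Theorem 4.2]{CRT} in the batch-equivalent regime. In the SDE proposed there, $u$ is then independent of the Brownian motion driving $\theta$, and $\theta_T$ is a mixture of centred Gaussians. Its fourth cumulant is non-negative. Hence one of the test functions $\theta^2$, $\theta^4$ has an error of order at least $\tau$, and the order-2 statement fails in this case. The proof in \cite{CRT} compares the first two moments of the increments, while order 2 in this regime calls for five.
\end{remark}

\section{Preliminaries}

Fix $T>0$, $d\ge1$, $\epsilon\ge0$, $\theta_0\in\R^d$ and $s,u_0\in(0,\infty)^d$. We set $\tau=T/N$, assume $N\ge3$ and $\tau\le\frac12$, and take all limits as $N\to\infty$. Products, quotients and functions of vectors in $\R^d$ act component-wise. A dot denotes the scalar product, $|\cdot|$ the Euclidean or Hilbert--Schmidt norm, and $\|\cdot\|_p$ the norm of $L^p(\Pb)$. Put $P(u)=(\sqrt u+\epsilon)^{-1}$.

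\begin{definition}[RMSprop]
With $G_k=\sqrt\tau\,\nabla f(\theta_k)+s\xi_k$, the iteration is
\begin{equation}\label{eq:rms}
 \theta_{k+1}=\theta_k-\sqrt\tau\,P(u_k)G_k,\qquad u_{k+1}=(1-\tau)u_k+\tau G_k^2 .
\end{equation}
\end{definition}

This is the square root scaling of \cite{MLPA}, called \emph{batch-equivalent} in \cite{CRT}. The learning rate is $\sqrt\tau$. Note that $u_k\ge(1-\tau)^ku_0\ge e^{-2T}u_0$ for $k\le N$.

\begin{assumption}\label{a:noise}
The gradient $\nabla f$ is bounded and Lipschitz. It may depend on $N$, with uniform bounds. Unless stated otherwise, the $\xi_k$ are independent standard Gaussian vectors.
\end{assumption}

The order-1 equation of \cite{MLPA} reads
\begin{equation}\label{eq:sde1}
 d\Theta^{(1)}_t=-P(\bar u_t)\bigl(\nabla f(\Theta^{(1)}_t)\,dt+s\,dW_t\bigr),\qquad
 \bar u_t=s^2+(u_0-s^2)e^{-t}.
\end{equation}
The order-2 equation of \cite{CRT} has the form
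\begin{equation}\label{eq:sde2}
\begin{aligned}
 d\Theta^{(2)}_t&=-\tilde P(U_t)\bigl(\nabla f(\Theta^{(2)}_t)\,dt+s\,dW_t\bigr)+\tau(b_1\,dt+\sigma_1\,dW_t),\\
 dU_t&=(s^2-U_t)\,dt+\sqrt\tau\,\mu\,dW'_t+\tau(b_2\,dt+\sigma_2\,dW_t).
\end{aligned}
\end{equation}
Both start from the initial state of the algorithm. Here $W,W'$ are independent Brownian motions and $\mu\in(0,\infty)^d$ is fixed. The function $\tilde P\in C_b^2$ equals $P$ near the range of $\bar u$. About the adapted processes $b_1,b_2,\sigma_1,\sigma_2$ we use only that each moment is bounded uniformly in $t$ and $N$.

We compare the algorithm with the following class. A constant $L\ge1$ is fixed throughout, and everything else in the definition may depend on $N$.

\begin{definition}[Effective equation]\label{d:eff}
An \emph{effective equation} of dimension $n\ge d$ and stiffness $\Lambda\ge1$ is an SDE
\[
 dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0\in\R^n,
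\]
with Borel coefficients and an $n$-dimensional Brownian motion $W$. We write $\Theta$, $b^\theta$, $\sigma^\theta$ for the first $d$ rows of $X$, $b$, $\sigma$, and require for all $t,x,x'$ that
\begin{gather*}
 |b(t,x)-b(t,x')|\le\Lambda|x-x'|,\qquad (b(t,x)-b(t,x'))\cdot(x-x')\le L|x-x'|^2,\\
 |\sigma(t,x)-\sigma(t,x')|+|b^\theta(t,x)-b^\theta(t,x')|\le L|x-x'|,\\
 |x_0|+|b(t,0)|+|\sigma(t,0)|+|\sigma^\theta(t,x)|\le L .
\end{gather*}
The \emph{capacity} of the equation is $K=n(\Lambda+\log N)$.
\end{definition}

Uniformly Lipschitz equations correspond to $\Lambda=L$. A larger $\Lambda$ allows rapidly damped hidden variables. We assume no ellipticity, no regularity in time and no convergence of the coefficients. Other numbers of Brownian motions are covered by padding with zeros.

We write $\TV(\theta,\Theta)\in[0,1]$ for the total variation distance between the laws of $(\theta_k)_{k\le N}$ and $(\Theta_{k\tau})_{k\le N}$. Only the parameters are observed.

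\section{Realised quadratic variation: a heuristic derivation}\label{s:heur}

Define the vector-valued functions
\[
 a_t=s^2P(\bar u_t)^2,\qquad \kappa_t=\frac{s^2}{\bar u_t},\qquad
 \rho_t=\frac{\sqrt{\bar u_t}}{\sqrt{\bar u_t}+\epsilon}\in(0,1]^d ,
\]
and normalise the steps of a path $x=(x_k)_{k\le N}$ by
\begin{equation}\label{eq:zeta}
 \zeta_k(x)=\frac{x_{k+1}-x_k}{\sqrt{\tau a_{k\tau}}}.
\end{equation}
For \eqref{eq:sde1}, the process $\sqrt{\tau/2}\sum_{k<t/\tau}(\zeta_k^2-1)$ tends to a Brownian motion. For RMSprop call its limit $Y$, and write $u_k\approx\bar u(1+\sqrt{2\tau}\,y)$. Linearising \eqref{eq:rms} suggests that $Y+\int\rho y\,dt$ is a Brownian motion and that $dy=\kappa(dY-(1-\rho)y\,dt)$. Girsanov's formula then predicts the limiting likelihood ratio.

We now define this ratio rigorously. Let $B$ be a $d$-dimensional Brownian motion, $y_0=0$, and
\begin{equation}\label{eq:L}
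 dy=\kappa\bigl(dB-(1-\rho)y\,dt\bigr),\qquad
 \Lc=\exp\Bigl(-\int_0^T\rho y\cdot dB-\frac12\int_0^T|\rho y|^2\,dt\Bigr).
\end{equation}
It\^o's formula for $\rho y^2/\kappa$ gives $\Lc=e^{(\sA-q)/2}$, where
\[
 \sA=\int_0^T\rho\cdot\kappa\,dt,\qquad
 q=\frac{\rho_T}{\kappa_T}\cdot y_T^2+\int_0^Tw\cdot y^2\,dt,\qquad
 w=2\rho-\rho^2-\Bigl(\frac\rho\kappa\Bigr)'.
\]
Since $(\rho/\kappa)'=\frac12\rho(3-\rho)(1-1/\kappa)$, we have
\begin{equation}\label{eq:w}
 w=\frac{\rho(1-\rho)}2+\frac{\rho(3-\rho)}{2\kappa}>0 .
\end{equation}
The same formula holds at every earlier time. The stochastic exponential is therefore bounded, and $\E\Lc=1$.

The variable $q$ is a positive quadratic form in $dB$ with continuous kernel. By Mercer's theorem,
\begin{equation}\label{eq:mercer}
 q=\sum_{l\ge1}\lambda_lg_l^2,\qquad g_l=\int_0^Te_l\cdot dB,
\end{equation}
where the $\lambda_l>0$ are summable and the $e_l$ are continuous and orthonormal in $L^2([0,T];\R^d)$. Set
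\[
 D=\E(1-\Lc)_+=\E[\Lc-1;\,q\le\sA]\in(0,1).
\]

\begin{theorem}\label{t:first}
Under Assumption~\ref{a:noise}, $\TV(\theta,\Theta^{(1)})\to D$.
\end{theorem}

For $\epsilon=0$ and $u_0=s^2$ we have $y=B$. Then $D$ is the total variation distance on $[0,T]$ between a $d$-dimensional Brownian motion and the Ornstein--Uhlenbeck process $dY=-Y\,dt+dB$ started at $0$. It tends to 1 as $d$ or $T$ grows.

By \eqref{eq:w}, the best test between RMSprop and \eqref{eq:sde1} decides for RMSprop on the convex symmetric set $\{q\le\sA\}$. We shall see that an equation of small capacity can only add an independent shift to $(g_l)$. Such a shift never makes this set more likely.

\section{Lower bounds for effective equations}

The following is our main result. All proofs are in the appendix.

\begin{theorem}\label{t:main}
Let Assumption~\ref{a:noise} hold.
\begin{enumerate}
\item[(i)] Take any effective equations with $K=o(N)$, any couplings of $\Theta$ with $\theta$, and any $0\le\varrho_N=o(\tau)$. Then
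\[
 \liminf_{N\to\infty}\Pb\Bigl(\max_{k\le N}|\theta_k-\Theta_{k\tau}|>\varrho_N\Bigr)\ge D .
\]
In particular $\liminf\TV(\theta,\Theta)\ge D$, and $\E\max_k|\theta_k-\Theta_{k\tau}|$ is not $o(\tau)$.
\item[(ii)] For equation \eqref{eq:sde2}, $\liminf\TV(\theta,\Theta^{(2)})>D$.
\item[(iii)] If $L$ is large enough, there are effective equations with $\Lambda=L$ and $n=d(N+1)$ such that $\TV(\theta,\Theta)\le Ce^{-c/\tau}$.
\end{enumerate}
\end{theorem}

For large $L$, equation \eqref{eq:sde1} is itself an effective equation with $n=d$. Hence, whenever $d(L+\log N)\le K_N=o(N)$,
\[
 \lim_{N\to\infty}\ \inf_{\text{capacity}\,\le K_N}\TV(\theta,\Theta)=D,
\]
and the order-1 equation attains the limit.

\begin{remark}[Unbounded gradients and other scaling rules]
Theorem~\ref{t:first} and parts (i), (ii) need only uniform bounds on $|\nabla f(0)|$ and on the Lipschitz constant of $\nabla f$. Indeed, the proofs never use that the drift is a gradient, so we may truncate it outside a ball of radius $R$. This changes the paths of \eqref{eq:rms}--\eqref{eq:sde2} with probability $O(R^{-2})$, and $D$ does not depend on $R$.

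These results therefore hold at a critical point $\theta_*$ for every scaling $\tau=\eta^{1+c}$, $c\in[0,1]$, of \cite[Section 3]{CRT}, where $\eta$ is the learning rate. This includes the ballistic regime $c=0$. If the algorithm starts at $\theta_*$, the fluctuation $\sqrt\tau(\theta_k-\theta_*)/\eta$ solves \eqref{eq:rms} with the gradient $x\mapsto(\sqrt\tau/\eta)\nabla f(\theta_*+\eta x/\sqrt\tau)$. Definition~\ref{d:eff} is then applied to equations for this fluctuation.
\end{remark}

We turn to Adam. In the batch-equivalent regime its momenta satisfy
\begin{equation}\label{eq:adam}
 \sm_{k+1}=(1-\tau)\sm_k+\sqrt\tau\,G_k,\qquad u_{k+1}=(1-\tau)u_k+\tau G_k^2,
\end{equation}
with a fixed $\sm_0$. The update of $\theta_k$, including the bias correction, plays no role in the next statement.

\begin{theorem}\label{t:adam}
Let Assumption~\ref{a:noise} hold. Take any effective equations with $K=o(N)$, and let $U$ consist of any $d$ coordinates of $X$. Then the total variation distance between the laws of $((\sm_k)_{k\le N},u_N)$ and $((\Theta_{k\tau})_{k\le N},U_T)$ tends to $1$.
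\end{theorem}

Finally we consider the weak error. One-time marginals from a single initial state can be mimicked by a diffusion in great generality \cite{Gyo}, so we use moments at several times:
\[
 \err=\max_{p\in\{2,4\}}\ \max_{k_1,\dots,k_p\le N}
 \bigl|\E[\theta_{k_1}\cdots\theta_{k_p}]-\E[\Theta_{k_1\tau}\cdots\Theta_{k_p\tau}]\bigr| .
\]

\begin{theorem}\label{t:weak}
Let $\theta$ solve \eqref{eq:toy}. There is $c=c(T,L,\epsilon)>0$ such that, for $N$ large, every effective equation with $K\le cN$ satisfies
\[
 \err\ge\frac{c\,\tau^2}{K}\quad\text{for standard Gaussian }\xi_k,\qquad
 \err\ge\frac{c\,\tau^{3/2}}{\sqrt K}\quad\text{for }\xi_k\text{ uniform on }\{\pm1\}.
\]
\end{theorem}

\begin{remark}
Both noises satisfy the low skewness and bounded moments conditions of \cite{CRT,MLPA}. For bounded $n$ and $\Lambda$ we have $K=O(\log N)$, which excludes orders above $2$ and $3/2$ respectively. By the second bound, an order-2 theorem for mixed moments under those two conditions requires a capacity proportional to the number of steps.
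\end{remark}

\section{Appendix}

\subsection{Details on the toy model}

If the joint law of $(\Delta_j)$ is invariant under changing the sign of any one variable, then $S=\sum_j\Delta_j$ satisfies
\begin{equation}\label{eq:signs}
 \E S^4-3(\E S^2)^2=3\var\Bigl(\sum_j\Delta_j^2\Bigr)-2\sum_j\E\Delta_j^4 .
\end{equation}
This applies to the increments of \eqref{eq:toy} over disjoint blocks, because $u$ does not depend on the signs of the $\xi_k$.

\begin{proof}[Proof of Proposition~\ref{p:toy}]
Let $\pi=P^2$. This function and its derivatives are bounded on $[e^{-2T},\infty)$, and $\pi'(1)=-\rho\pi(1)$ with $\rho=1/(1+\epsilon)$. Put $\beta=1-\tau$. From $u_j=1+\tau\sum_{l<j}\beta^{j-1-l}(\xi_l^2-1)$ we get $\|u_j-1\|_p=O(\sqrt\tau)$ and $\var u_j\le\tau+O(\tau^2)$.

Apply \eqref{eq:signs} to single steps, for which $\Delta_j^2=\tau\pi(u_j)\xi_j^2$. The fourth cumulant of $\theta_k$ equals
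\[
 3\tau^2\sum_{j<k}\var\pi(u_j)+6\tau^2\sum_{j<l<k}
 \Bigl(\E[\pi(u_j)(\xi_j^2-1)\pi(u_l)]+\cov(\pi(u_j),\pi(u_l))\Bigr).
\]
The first term is $O(\tau^2)$. For $j<l$ write $u_l=u'+\tau\beta^{l-j-1}\xi_j^2$. The pair $(u_j,u')$ is independent of $\xi_j$, and $u'\ge e^{-2T}$. Taylor expansion, around $u'$ and then around $1$, gives
\begin{align*}
 \E[\pi(u_j)(\xi_j^2-1)\pi(u_l)]&=-2\rho\,\pi(1)^2\tau\beta^{l-j}+O(\tau^{3/2}),\\
 \cov(\pi(u_j),\pi(u_l))&=\rho^2\pi(1)^2\beta^{l-j}\var u_j+O(\tau^{3/2}).
\end{align*}
Since $\rho^2<2\rho$ and $\beta^{l-j}\ge e^{-2T}$, the sum of these is at most $-c\tau$. There are at least $cN^2$ pairs $(j,l)$.
\end{proof}

\subsection{Setting of the proofs}\label{as:setting}

Constants $c,C$ may depend on $L$, on the fixed data, on the exponent $p$ and on fixed test functions. They never depend on $N$, $n$ or $\Lambda$.

Call an equation \emph{regular} if it satisfies Definition~\ref{d:eff} with $4L$ in place of $L$ and with two changes. The coefficients are smooth, with bounded space derivatives of every positive order. The initial state is Gaussian with mean $x_0$ and covariance $\tau^{10}I$, and is independent of $W$.

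Every effective equation with $K\le N$ has a regular version $X'$, with the same $n$, $\Lambda$ and $W$, such that
\begin{equation}\label{eq:reg}
 \Bigl\|\sup_{t\le T}|X_t-X'_t|\Bigr\|_4\le C\tau^4 .
\end{equation}
To see this, extend the coefficients by zero outside $[0,T]$ and mollify them in $(t,x)$. The bounds are preserved, and the coefficients converge for almost every $t$ and all $x$. For fixed $N$ the solutions then converge in $L^4$, by dominated convergence and Gronwall's lemma. The change of initial state costs $C\tau^5\sqrt n\le C\tau^4$, by the one-sided Lipschitz bound.

In Sections~\ref{as:memory} and~\ref{as:anti} the equation is regular, and $(\Fc_t)$ is generated by $X_0$ and $W$. It\^o's formula for $|X|^p$ and the Burkholder inequality, whose constants do not depend on the dimension, give
\begin{equation}\label{eq:mom}
 \|X_t\|_p\le C,\qquad\|X_t-X_r\|_p\le C\bigl(\sqrt{t-r}+\Lambda(t-r)\bigr).
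\end{equation}

Let $\delta$ be a multiple of $\tau$ with $K\delta\le T$. Put $t_j=j\delta$, $J=\lfloor T/\delta\rfloor$ and $\E_j=\E[\,\cdot\mid\Fc_{t_j}]$. For a given $j<J$ and $t\in[t_j,t_{j+1}]$, set
\[
 Z_t=\Theta_t-\Theta_{t_j},\qquad \hat Z_t=\int_{t_j}^t\sigma^\theta(r,X_{t_j})\,dW_r .
\]
Given $\Fc_{t_j}$, the vector $\hat Z_t$ is centred Gaussian. By \eqref{eq:mom},
\begin{equation}\label{eq:freeze}
 \|X_t-X_{t_j}\|_p\le C\sqrt{\Lambda\delta},\quad
 \|Z_t\|_p+\|\hat Z_t\|_p\le C\sqrt\delta,\quad
 \|Z_t-\hat Z_t\|_p\le C\delta\sqrt\Lambda .
\end{equation}

We use three classical results.
\begin{itemize}
\item For a regular equation, $X_t=\psi_{r,t}(X_r)$, where $\psi_{r,t}$ is a random diffeomorphism of $\R^n$ determined by the increments of $W$ on $[r,t]$ \cite[Section 4.6]{Kun}.
\item If $g$ is a standard Gaussian vector and $\Cc$ is convex and symmetric, then $\Pb(g+h\in\Cc)\le\Pb(g\in\Cc)$ for every vector $h$ (Anderson \cite{And}).
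\item If adapted c\`adl\`ag integrands and $L^2$-bounded martingale integrators converge jointly in law, then the stochastic integrals converge jointly with them \cite[Theorem 2.2]{KP}.
\end{itemize}

\subsection{The memory of an effective equation}\label{as:memory}

The first lemma says that the present state knows little about the latest increment of $\Theta$. Its bound improves on the trivial one, $\sum_j\beta_j^2\le C$, as soon as $K+M$ is much smaller than the number of blocks. The phases $S_j$ will carry the dependence on the past in the characteristic functions of Section~\ref{as:anti}.

\begin{lemma}\label{l:memory}
For $j<J$ let $S_j$ be real and $\Fc_{t_j}$-measurable. Suppose that $S_j-S_{j-1}$ is a Borel function of $X_{t_j}$ for all $j\ge1$ outside a deterministic set of at most $M$ indices. Put
\[
 \beta_j=\sup_{t_j\le t\le t_{j+1}}\bigl\|\E[e^{\ii S_j}Z_t\mid X_t]\bigr\|_2 .
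\]
Then $\sum_{j<J}\beta_j^2\le C\delta(K+M)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the range of the entropy.} Let $\sigma_1,\dots,\sigma_n$ be the columns of $\sigma$. Along the solution, It\^o's formula gives
\[
 \log\det\nabla\psi_{r,t}(X_r)=\sum_l\int_r^t\operatorname{div}\sigma_l\,dW^l
 +\int_r^t\Bigl(\operatorname{div}b-\frac12\sum_l\tr\bigl[(\nabla\sigma_l)^2\bigr]\Bigr)dt'.
\]
The integrands are bounded. Moreover $|\operatorname{div}b|\le n\Lambda$ and $\sum_l|\nabla\sigma_l|^2=\sum_i|\partial_i\sigma|^2\le Cn$. So the left side has expectation at least $-c_*(t-r)$, where $c_*=Cn\Lambda$.

Let $\Ent$ denote differential entropy, and let $W^{r,t}$ be the increments of $W$ on $[r,t]$. They are independent of $X_r$, so a change of variables gives
\begin{equation}\label{eq:ent}
 \Ent(X_t)\ge\Ent(X_t\mid W^{r,t})\ge\Ent(X_r)-c_*(t-r).
\end{equation}
We have $\Ent(X_0)=\frac n2\log(2\pi e\tau^{10})\ge-Cn\log N$. We also have $\Ent(X_t)\le Cn$, by \eqref{eq:mom} and because Gaussians maximise entropy for a given second moment. Using \eqref{eq:ent} first with $r=0$, we get $|\Ent(X_t)|\le CK$ on $[0,T]$.

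\emph{Step 2: adding the phase.} Let $\Xi$ be uniform on $[-1,1]$ and independent of everything, and put $\Phi_j=S_j+\Xi$ modulo $2\pi$. The conditional density of $\Phi_j$ given $X_t$ is at most $\frac12$. Hence
\[
 \log2\le\Ent(X_t,\Phi_j)-\Ent(X_t)\le\log2\pi .
\]
Set $\Gamma_j(t)=\Ent(X_t,\Phi_j)+c_*t$ for $t\in[t_j,t_{j+1}]$.

Let $t_j\le r<t\le t_{j+1}$. The pair $(X_r,\Phi_j)$ is independent of $W^{r,t}$, so the change of variables in \eqref{eq:ent} applies to it too. It shows that the mutual information between $W^{r,t}$ and $(X_t,\Phi_j)$ is at most $\Gamma_j(t)-\Gamma_j(r)$. A law on $\R^n$ with mean $z$ has relative entropy at least $|z|^2/(2(t-r))$ with respect to the law of $W_t-W_r$. Therefore
\begin{equation}\label{eq:info}
 \bigl\|\E[W_t-W_r\mid X_t,\Phi_j]\bigr\|_2^2\le2(t-r)\bigl(\Gamma_j(t)-\Gamma_j(r)\bigr).
\end{equation}

If $S_j-S_{j-1}$ is a function of $X_{t_j}$, then $(X_{t_j},\Phi_j)$ is the image of $(X_{t_j},\Phi_{j-1})$ under a measure-preserving bijection. In that case $\Gamma_j(t_j)=\Gamma_{j-1}(t_j)$. For the other indices these two numbers differ by at most $\log\pi$. The increments $\iota_j=\Gamma_j(t_{j+1})-\Gamma_j(t_j)$ thus telescope:
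\begin{equation}\label{eq:budget}
 \sum_{j<J}\iota_j\le C(K+M).
\end{equation}

\emph{Step 3: from $W$ to $\Theta$.} Divide $[t_j,t]$ into intervals $[r,r']$ of equal length $\vartheta$. For one of them put $I=\sigma^\theta(r,X_r)(W_{r'}-W_r)$. The state $X_t$ is a function of $X_{r'}$ and $W^{r',t}$, and $W^{r',t}$ is independent of $(I,X_{r'},\Phi_j)$. Hence
\[
 \|\E[I\mid X_t,\Phi_j]\|_2\le\|\E[I\mid X_{r'},\Phi_j]\|_2 .
\]
On the right replace $\sigma^\theta(r,X_r)$ by the bounded matrix $\sigma^\theta(r,X_{r'})$, which comes out of the conditional expectation. By \eqref{eq:info} and \eqref{eq:mom}, the right side is at most
\[
 C\sqrt{\vartheta\,(\Gamma_j(r')-\Gamma_j(r))}+C(\sqrt\vartheta+\Lambda\vartheta)\sqrt{n\vartheta}.
\]
Sum over the intervals, use the Cauchy--Schwarz inequality, and let $\vartheta\to0$. The Riemann sums converge in $L^2$ to the stochastic integral in $Z_t$, and the drift contributes $O(\delta)$. We obtain
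\[
 \|\E[Z_t\mid X_t,\Phi_j]\|_2\le C\bigl(\sqrt{\delta\iota_j}+\delta\sqrt n\bigr).
\]
Since $\E[e^{\ii\Phi_j}Z_t\mid X_t]=\sin(1)\,\E[e^{\ii S_j}Z_t\mid X_t]$, the same bound holds for $\beta_j$. Square it, sum over $j$ and use \eqref{eq:budget}.
\end{proof}

Consequently, squared increments are almost orthogonal to functions of the state.

\begin{lemma}\label{l:orth}
In the setting of Lemma~\ref{l:memory} there are numbers $\alpha_j$, with $\sum_{j<J}\alpha_j^2\le C\delta^2(K+M)$, such that
\[
 \Bigl|\E\Bigl[e^{\ii S_j}\bigl((Z^i_t)^2-\E_j(Z_t^i)^2\bigr)\varphi(X_t)\Bigr]\Bigr|
 \le\alpha_j\,\|\varphi(X_t)-\E_j\varphi(X_t)\|_2
\]
for all $i\le d$, all $t\in[t_j,t_{j+1}]$ and all complex Borel $\varphi$ with $\varphi(X_t)\in L^2$.
\end{lemma}

\begin{proof}
Put $F=\varphi(X_t)-\E_j\varphi(X_t)$. We claim that $F=\int_{t_j}^t\gamma(r,X_r)\cdot dW_r$ for a Borel function $\gamma$. For $\varphi\in C_c^\infty$ this is It\^o's formula, with $\gamma(r,x)=\sigma(r,x)^T\nabla_x\E\varphi(\psi_{r,t}(x))$. The general case follows by density and It\^o's isometry.

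The expectation to be bounded equals $\E[e^{\ii S_j}(Z_t^i)^2F]$. With $b^i,\sigma^i$ the $i$-th rows,
\[
 (Z_t^i)^2=2\int_{t_j}^tZ^i_r\,\sigma^i\cdot dW_r+\int_{t_j}^t\bigl(2Z^i_rb^i+|\sigma^i|^2\bigr)dr .
\]
By \eqref{eq:freeze}, the last integral is within $C\delta^{3/2}\sqrt\Lambda$, in $L^2$, of the $\Fc_{t_j}$-measurable variable $\int_{t_j}^t|\sigma^i(r,X_{t_j})|^2dr$. That variable contributes nothing, because $\E_jF=0$. The stochastic integral contributes
\[
 2\int_{t_j}^t\E\bigl[e^{\ii S_j}Z_r^i\,(\sigma^i\cdot\gamma)(r,X_r)\bigr]dr .
\]
Conditioning on $X_r$ bounds its modulus by $C\beta_j\int_{t_j}^t\|\gamma(r,X_r)\|_2\,dr\le C\beta_j\sqrt\delta\,\|F\|_2$. So we may take $\alpha_j=C(\beta_j\sqrt\delta+\delta^{3/2}\sqrt\Lambda)$.
\end{proof}

\subsection{Anti-concentration of the realised quadratic variation}\label{as:anti}

In this section $a:[0,T]\to(0,\infty)^d$ is any continuous function, $\zeta_k$ is given by \eqref{eq:zeta}, and $e_1,\dots,e_m$ are any continuous orthonormal functions in $L^2([0,T];\R^d)$. Define two statistics of a path:
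\begin{align*}
 \ell(x)&=\Bigl(\sqrt{\tau/2}\,\sum_{k<N}e_l(k\tau)\cdot(\zeta_k^2-1)\Bigr)_{l\le m},\\
 H(x)&=\tau\sum_{k<N}\bigl(|\zeta_k|^4-2(d+2)|\zeta_k|^2+d(d+2)\bigr).
\end{align*}
The second detects a wrong covariance of the steps. Indeed, if $\zeta$ is centred Gaussian with covariance $V$, then $\E|\zeta|^4=(\tr V)^2+2|V|^2$, and so
\begin{equation}\label{eq:wick}
 \E\bigl[|\zeta|^4-2(d+2)|\zeta|^2+d(d+2)\bigr]=(\tr V-d)^2+2|V-I|^2 .
\end{equation}

\begin{proposition}\label{p:anti}
Take regular equations with $K=o(N)$, Borel maps $F_N:\R^n\to\R^m$ and numbers $\eta_N\to0$. Let $\Cc\subset\R^m$ be compact, convex and symmetric, and let $g$ be standard Gaussian in $\R^m$. Then
\[
 \limsup_{N\to\infty}\Pb\bigl(\ell(\Theta)+F_N(X_T)\in\Cc,\ |H(\Theta)|\le\eta_N\bigr)\le\Pb(g\in\Cc).
\]
\end{proposition}

\begin{proof}
Take $\delta=\tau$, and note that $\Lambda\tau\to0$. Call a random variable \emph{additive} if it has the form $\sum_{k\le N}\varphi_k(X_{k\tau})$ with Borel $\varphi_k$. By the Markov property,
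\[
 \ell(\Theta)+F_N(X_T)=\Nc+h,
\]
where $h$ is additive and $\Nc$ is defined as $\ell(\Theta)$ with $\zeta_k^2-\E_k\zeta_k^2$ in place of $\zeta_k^2-1$. We shall need no bound on $h$.

\emph{Step 1: the covariance.} Let $\hat\zeta_k$ be $\zeta_k$ with the increment $Z$ replaced by $\hat Z$. Its conditional covariance $V_k$ is a bounded function of $X_{k\tau}$, and $\|\zeta_k-\hat\zeta_k\|_p\le C\sqrt{\Lambda\tau}$. The variable
\[
 R=\tau\sum_{k<N}\bigl((\tr V_k-d)^2+2|V_k-I|^2\bigr)
\]
is additive. By \eqref{eq:wick} and the orthogonality of martingale differences, $H(\Theta)-R\to0$ in $L^1$.

Fix $v\in\R^m$ and put $e=\sum_lv_le_l$. Then $v\cdot\Nc=\sum_k\nu_k$, where
\[
 \nu_k=\sqrt{\tau/2}\;e(k\tau)\cdot(\zeta_k^2-\E_k\zeta_k^2),\qquad\|\nu_k\|_p\le C\sqrt\tau .
\]
Let $z_k=\tau|e(k\tau)|^2$, so that $\sum_kz_k\to|v|^2$. Up to an error $O(\tau\sqrt{\Lambda\tau})$ in $L^1$, the conditional variance $\E_k\nu_k^2$ equals $\tau\sum_{i,i'}e^i(k\tau)e^{i'}(k\tau)(V_k)_{ii'}^2$. Hence
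\begin{equation}\label{eq:bracket}
 \sum_k|\E_k\nu_k^2-z_k|\le C\sqrt R+o_{L^1}(1).
\end{equation}
Put $\Ec_k=\exp\sum_{l<k}(\ii\nu_l+z_l/2)$. Its modulus is deterministic and bounded. Taylor's formula gives
\begin{equation}\label{eq:taylor}
 \Ec_N-1=\ii\sum_k\Ec_k\nu_k-\frac12\sum_k\Ec_k(\E_k\nu_k^2-z_k)+o_{L^1}(1),
\end{equation}
because the martingale $\sum_k\Ec_k(\nu_k^2-\E_k\nu_k^2)$ is $O(\sqrt\tau)$ in $L^2$.

\emph{Step 2: decoupling.} We claim that
\begin{equation}\label{eq:claim}
 \sup_{A\text{ real additive}}\Bigl|\E\Bigl[e^{\ii A}\sum_k\Ec_k\nu_k\Bigr]\Bigr|\to0 .
\end{equation}
Let $k'$ be the largest multiple of $\lceil\sqrt N\rceil$ not exceeding $k$. Then $\|\Ec_k-\Ec_{k'}\|_4\le CN^{-1/4}$. Replacing $\Ec_k$ by $\Ec_{k'}$ therefore changes the martingale in \eqref{eq:claim} by $O(N^{-1/4})$ in $L^2$.

For $A=\sum_l\varphi_l(X_{l\tau})$ put $A_k=\sum_{l\le k}\varphi_l(X_{l\tau})$ and $S_k=A_k+\sum_{l<k'}\nu_l$. These phases satisfy the hypothesis of Lemma~\ref{l:memory} with $M=\sqrt N$. By the Markov property, $\E_{k+1}e^{\ii A}$ is $e^{\ii A_k}$ times a function of $X_{(k+1)\tau}$. Lemma~\ref{l:orth} gives
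\[
 \bigl|\E[e^{\ii A}\Ec_{k'}\nu_k]\bigr|\le C\tau^{-1/2}\alpha_k\,\bigl\|\E_{k+1}e^{\ii A}-\E_ke^{\ii A}\bigr\|_2 .
\]
The squares of the last norms sum to at most 1. The sum over $k$ is thus at most $C(\tau(K+\sqrt N))^{1/2}$, which tends to $0$. This proves \eqref{eq:claim}.

\emph{Step 3: conclusion.} Fix $\eta>0$ and a smooth $\chi$ with $\mathbf 1_{[-\eta,\eta]}\le\chi\le\mathbf 1_{[-2\eta,2\eta]}$. By Fourier inversion, $e^{\ii v\cdot h}\chi(R)$ is an integral of variables $e^{\ii A}$, with $A$ additive, against a fixed finite complex measure. So \eqref{eq:bracket}, \eqref{eq:taylor} and \eqref{eq:claim} give
\[
 \limsup_N\bigl|\E\bigl[(e^{\ii v\cdot\Nc}-e^{-|v|^2/2})e^{\ii v\cdot h}\chi(R)\bigr]\bigr|\le\min(2,C_v\sqrt\eta).
\]
Let $\Cc'$ be the sum of $\Cc$ and a small closed centred ball, and take a smooth $\phi$ with $\mathbf 1_\Cc\le\phi\le\mathbf 1_{\Cc'}$. Take $g$ independent of $X$, and integrate against the Fourier transform $\hat\phi$. The reverse Fatou lemma yields
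\[
 \limsup_N\E[\phi(\Nc+h)\chi(R)]\le\limsup_N\E\phi(g+h)+C\int|\hat\phi(v)|\min(2,C_v\sqrt\eta)\,dv .
\]
The left side dominates the quantity in the statement, since $H(\Theta)-R\to0$. By Anderson's inequality $\E\phi(g+h)\le\Pb(g\in\Cc')$. Let $\eta\to0$, and then shrink $\Cc'$ to $\Cc$.
\end{proof}

\subsection{The likelihood of RMSprop}

Now take $a$ as in Section~\ref{s:heur} and $e_l,g_l$ as in \eqref{eq:mercer}. Write $g=(g_1,\dots,g_m)$ and $\Cc_m=\{z\in\R^m:\sum_{l\le m}\lambda_lz_l^2\le\sA\}$. The events $\{g\in\Cc_m\}$ decrease to $\{q\le\sA\}$, so
\begin{equation}\label{eq:Dm}
 \lim_{m\to\infty}\E[\Lc-1;\,g\in\Cc_m]=D .
\end{equation}
Let $\mathbf P$ be the law of $(\theta_k)_{k\le N}$. Let $\mathbf Q$ be the law of the Euler scheme for \eqref{eq:sde1},
\[
 x_{k+1}=x_k-\sqrt\tau\,sP(\bar u_{k\tau})(\xi_k+c_k),\qquad c_k=\sqrt\tau\,\nabla f(x_k)/s,\qquad x_0=\theta_0 .
\]

\begin{proposition}\label{p:lik}
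Under $\mathbf Q$, the triple $(\ell,H,d\mathbf P/d\mathbf Q)$ converges in law to $(g,0,\Lc)$. Consequently $\TV(\mathbf P,\mathbf Q)\to D$, $H(\theta)\to0$ in probability, and $\Pb(\ell(\theta)\in\Cc_m)\to\E[\Lc;\,g\in\Cc_m]$.
\end{proposition}

\begin{proof}
In RMSprop the second momentum is a function of the path, through
\[
 u_{k+1}=(1-\tau)u_k+(x_{k+1}-x_k)^2/P(u_k)^2 .
\]
We study this function under $\mathbf Q$. Put $\tilde u_k=u_k-\bar u_{k\tau}$ and $1+\omega_k=P(\bar u_{k\tau})^2/P(u_k)^2$. We still have $u_k\ge e^{-2T}u_0$, and on this range $P^{-2}$ has bounded first and second derivatives. So $1+\omega_k\ge c$, $|\omega_k|\le C|\tilde u_k|$, and
\begin{equation}\label{eq:omega}
 \omega_k=\rho_{k\tau}\tilde u_k/\bar u_{k\tau}+O(|\tilde u_k|^2).
\end{equation}
The recursion becomes
\[
 \tilde u_{k+1}=(1-\tau)\tilde u_k+\tau s^2\omega_k+\tau s^2(1+\omega_k)(\xi_k^2-1+2c_k\xi_k+c_k^2)+O(\tau^2).
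\]
Since $|c_k|\le C\sqrt\tau$, the Burkholder and Gronwall inequalities give $\|\tilde u_k\|_p\le C\sqrt\tau$.

Put $\Delta B_k=\sqrt{\tau/2}\,(\xi_k^2-1)$. By \eqref{eq:omega},
\[
 \tilde u_{k+1}-\tilde u_k=\tau(\kappa_{k\tau}\rho_{k\tau}-1)\tilde u_k+\sqrt{2\tau}\,s^2\Delta B_k
\]
up to martingale differences of size $O(\tau^{3/2})$ and other terms of size $O(\tau^2)$, in $L^2$. The largest partial sum of these errors is $O(\tau)$ in $L^2$. By Donsker's theorem the partial sums of $\Delta B_k$ converge to a Brownian motion $B$. Jointly with them, $\tilde u/\sqrt{2\tau}$ converges to the solution of the linear equation $dz=(\kappa\rho-1)z\,dt+s^2dB$, $z_0=0$. This solution is $\bar uy$, with $y$ as in \eqref{eq:L}. Hence $\omega/\sqrt{2\tau}$ converges to $\rho y$.

Both laws have Gaussian transitions. Summing over steps and coordinates,
\begin{align*}
 \log\frac{d\mathbf P}{d\mathbf Q}
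 &=\frac12\sum\Bigl(\log(1+\omega_k)-\bigl(\sqrt{1+\omega_k}\,(\xi_k+c_k)-c_k\bigr)^2+\xi_k^2\Bigr)\\
 &=-\sum_k\frac{\omega_k}{\sqrt{2\tau}}\cdot\Delta B_k-\frac\tau2\sum_k\Bigl|\frac{\omega_k}{\sqrt{2\tau}}\Bigr|^2+O_{L^1}(\sqrt\tau).
\end{align*}
Here the terms linear in $c_k\xi_k$ are martingale differences of size $O(\tau)$, and the other omitted terms are $O(|\omega_k|^3+\tau|\omega_k|^2)$. Since $\zeta_k=-(\xi_k+c_k)$, we also have $\ell_l=\sum_ke_l(k\tau)\cdot\Delta B_k+O_{L^1}(\sqrt\tau)$ and $H=O_{L^1}(\sqrt\tau)$. The convergence of stochastic integrals now gives the first claim.

The densities and their limit all have mean 1, so the densities are uniformly integrable. The other claims follow, as the boundary of $\Cc_m$ is a null set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:first}]
In \eqref{eq:sde1}, freeze the argument of $\nabla f$ at the last grid time. By Girsanov's theorem, the new process has relative entropy $O(\tau)$ with respect to $\Theta^{(1)}$. On the grid it has Gaussian transitions. Their means differ from those of $\mathbf Q$ by $O(\tau^2)$, and their variances by a factor $1+O(\tau)$. This is a relative entropy $O(\tau^2)$ per step. By Pinsker's inequality the law of $(\Theta^{(1)}_{k\tau})$ is within $O(\sqrt\tau)$ of $\mathbf Q$, and Proposition~\ref{p:lik} concludes the proof.
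\end{proof}

\subsection{Lower bounds in total variation}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(i) By \eqref{eq:reg} we may assume that the equations are regular, after replacing $\varrho_N$ by $\varrho_N+\tau^2$. Let $\Omega_N=\{\max_k|\theta_k-\Theta_{k\tau}|\le\varrho_N\}$. On this event $|\zeta_k(\theta)-\zeta_k(\Theta)|\le C\varrho_N/\sqrt\tau$, so
\begin{equation}\label{eq:stab}
 |\ell(\theta)-\ell(\Theta)|+|H(\theta)-H(\Theta)|\le C\varrho_N\sum_{k<N}\bigl(1+|\zeta_k(\theta)|^3\bigr).
\end{equation}
The right side tends to $0$ in $L^1$, and $H(\theta)\to0$ in probability. Let $\Cc'$ be the sum of $\Cc_m$ and a small closed centred ball. For a suitable sequence $\eta_N\to0$,
\[
 \Pb(\Omega_N,\ \ell(\theta)\in\Cc_m)\le\Pb(\ell(\Theta)\in\Cc',\ |H(\Theta)|\le\eta_N)+o(1).
\]
Propositions~\ref{p:anti} and~\ref{p:lik} give
\[
 \liminf\Pb(\Omega_N^c)\ge\E[\Lc;\,g\in\Cc_m]-\Pb(g\in\Cc').
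\]
Shrink $\Cc'$ to $\Cc_m$ and use \eqref{eq:Dm}. The bound in total variation follows by taking $\varrho_N=0$ and a maximal coupling. The last assertion follows from Markov's inequality.

(ii) Let $O_t=\int_0^te^{r-t}\,dW'_r$. Then $U_t=\bar u_t+\sqrt\tau\,\mu O_t+O(\tau)$ in every $L^p$, and $U$ varies by $O(\tau)$ within a step. Put $\xi_k=(W_{(k+1)\tau}-W_{k\tau})/\sqrt\tau$ and $c_k=\sqrt\tau\,\nabla f(\Theta^{(2)}_{k\tau})/s$. In every $L^p$,
\[
 \zeta_k(\Theta^{(2)})=-(\xi_k+c_k)\,\tilde P(U_{k\tau})/P(\bar u_{k\tau})+O(\tau).
\]
So $\zeta_k^2=\xi_k^2-\sqrt\tau\,(\rho\mu O/\bar u)_{k\tau}$, up to martingale differences $O(\sqrt\tau)$ and other terms $O(\tau)$. Therefore $\ell(\Theta^{(2)})$ converges in law to $(g_l+h_l)_{l\le m}$, where
\[
 h_l=-\frac1{\sqrt2}\int_0^Te_l\cdot\frac{\rho\mu O}{\bar u}\,dt
\]
and $(h_l)$ is independent of $(g_l)$. The Gaussian variable $h_1$ has positive variance, because $e_1\ne0$. Testing on $\{\ell\in\Cc_m\}$ and letting $m\to\infty$, we get
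\[
 \liminf\TV(\theta,\Theta^{(2)})\ge\E[\Lc;\,q\le\sA]-\Pb\Bigl(\sum_l\lambda_l(g_l+h_l)^2\le\sA\Bigr).
\]
Given $(h_l)$, each $(g_l+h_l)^2$ stochastically dominates $g_l^2$. For $l=1$ the inequality between the distribution functions is strict at every positive level. Also $\Pb(\sum_{l\ge2}\lambda_lg_l^2<\sA)\ge\Pb(\Lc>1)>0$. So the last probability in the display is strictly smaller than $\Pb(q\le\sA)$, and the right side exceeds $D$.

(iii) Use the variables $\Theta,Y^0,\dots,Y^{N-1}\in\R^d$, started at $(\theta_0,0,\dots,0)$. Put
\[
 p_k=P\Bigl((1-\tau)^ku_0+\sum_{l<k}(1-\tau)^{k-1-l}(Y^l)^2\Bigr).
\]
In each coordinate, the square root of the argument is bounded below and is a 1-Lipschitz function of $(Y^l)_l$. So $p_k$ is bounded and Lipschitz, uniformly in $k$ and $N$. Let $[\,\cdot\,]$ denote clipping to $[-1,1]^d$. For $t\in[k\tau,(k+1)\tau)$ keep $Y^l$ constant if $l\ne k$, and let
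\[
 dY^k=\nabla f(\Theta+p_k[Y^k])\,dt+s\,dW_t,\qquad d\Theta=-p_k\,dY^k .
\]
The coefficients are uniformly bounded and Lipschitz.

During step $k$ we have $\Theta_t+p_kY^k_t=\Theta_{k\tau}$. If the clipping is never active, the step ends with $Y^k=\tau\nabla f(\Theta_{k\tau})+s(W_{(k+1)\tau}-W_{k\tau})$. Then $(\Theta_{k\tau})$ solves \eqref{eq:rms} exactly, with the normalised increments of $W$ as noise. The clipping is active at some time with probability at most $CNe^{-c/\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:adam}]
We use only the first coordinates, and apply Section~\ref{as:anti} with $d=m=1$. Take $a\equiv s^2$ and $e_1(t)=e^{t-T}/c_1$, where $c_1$ normalises $e_1$. The moments of $\sm_k$ are bounded. Both $\zeta_k(\sm)$ and $G_k/s$ therefore equal $\xi_k$ plus a predictable term of size $O(\sqrt\tau)$. Solving the recursion for $u$ in \eqref{eq:adam}, we find
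\[
 \ell(\sm)-\frac{u_N-\bar u_T}{c_1s^2\sqrt{2\tau}}\to0,\qquad H(\sm)\to0
\]
in probability.

Take a maximal coupling, and pass to the regular version $X'$ of \eqref{eq:reg}. By \eqref{eq:stab}, both limits also hold for $(\Theta',U'_T)$ on the event that the coupling succeeds. Apply Proposition~\ref{p:anti} with $F_N(X'_T)=-(U'_T-\bar u_T)/(c_1s^2\sqrt{2\tau})$ and $\Cc=[-\eta,\eta]$. The probability of success has upper limit at most $\Pb(|g|\le\eta)$, for every $\eta>0$.
\end{proof}

\subsection{Lower bounds on the weak error}

Here Lemma~\ref{l:orth} is used with $S_j=0$, on blocks that may be much longer than a step.

\begin{proposition}\label{p:four}
Consider a regular equation with $d=1$ and $K\delta\le T$, and let $\Delta_j=\Theta_{t_{j+1}}-\Theta_{t_j}$ for $j<J$. Then
\begin{align}
 \sum_j\bigl(\E\Delta_j^4-3(\E\Delta_j^2)^2\bigr)&\ge-C\delta^2K,\label{eq:four1}\\
 3\var\Bigl(\sum_j\Delta_j^2\Bigr)-2\sum_j\E\Delta_j^4&\ge-C\delta^2K.\label{eq:four2}
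\end{align}
\end{proposition}

\begin{proof}
On block $j$ put $v(r)=\E_jZ_r^2$, and let $v_j=\E_j\Delta_j^2$. By It\^o's formula for $Z^4$ and $Z^2$,
\[
 \E\Delta_j^4-3\E v_j^2=\int_{t_j}^{t_{j+1}}
 \Bigl(6\,\E\bigl[(Z_r^2-v(r))|\sigma^\theta|^2\bigr]+4\,\E\bigl[(Z_r^3-3v(r)Z_r)b^\theta\bigr]\Bigr)dr,
\]
with the coefficients evaluated at $(r,X_r)$.

The first expectation is $O(\alpha_j\sqrt{\Lambda\delta})$, by Lemma~\ref{l:orth} and \eqref{eq:freeze}. In the second, replace $Z_r$ by $\hat Z_r$ and $X_r$ by $X_{t_j}$. This costs $O(\delta^2\sqrt\Lambda)$, and the result vanishes by conditional symmetry. Since $\sum_j\alpha_j\le C\sqrt{\delta K}$ and $\Lambda\le K$,
\begin{equation}\label{eq:four0}
 \sum_j\bigl(\E\Delta_j^4-3\E v_j^2\bigr)\ge-C\delta^2K .
\end{equation}
Jensen's inequality gives \eqref{eq:four1}.

Next let $A=\sum_jv_j$ and $q_j=\Delta_j^2-v_j$. By the Markov property, $\E_{j+1}A-\E_jA$ has the form $\varphi(X_{t_{j+1}})-\E_j\varphi(X_{t_{j+1}})$. Lemma~\ref{l:orth} gives
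\[
 \sum_j|\E[q_jA]|\le\sum_j\alpha_j\|\E_{j+1}A-\E_jA\|_2\le\Bigl(\sum_j\alpha_j^2\Bigr)^{1/2}(\var A)^{1/2}.
\]
Therefore
\[
 \var\Bigl(\sum_j\Delta_j^2\Bigr)=\sum_j\E q_j^2+2\sum_j\E[q_jA]+\var A
 \ge\sum_j\bigl(\E\Delta_j^4-\E v_j^2\bigr)-\sum_j\alpha_j^2 .
\]
Together with \eqref{eq:four0}, this proves \eqref{eq:four2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:weak}]
Passing to a regular version changes $\err$ by $O(\tau^4)$. This is negligible, since both claimed bounds are at least of order $\tau^3$. We may also assume $\err\le1$.

Let $c_0>0$ be small and suppose $K\le c_0^2/\tau$. Then there is a multiple $\delta$ of $\tau$ with
\[
 c_0\sqrt{\tau/K}\le\delta\le2c_0\sqrt{\tau/K}.
\]
It satisfies $K\delta\le2c_0^2\le T$ and $\delta^2K\le4c_0^2\tau$. For $N$ large, also $J\delta\ge T/2$.

For Gaussian noise, evaluate the left side of \eqref{eq:four2} on the algorithm. By \eqref{eq:signs} it is the fourth cumulant of $\theta_{J\delta/\tau}$. By Proposition~\ref{p:toy} this is at most $-c_2\tau$, with $c_2>0$ independent of $c_0$. Expanding the increments shows that the values for the algorithm and for the equation differ by at most $CJ^2\err$. Hence
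\[
 CJ^2\err\ge c_2\tau-4Cc_0^2\tau\ge c_2\tau/2
\]
if $c_0$ is small. It follows that $\err\ge c\tau\delta^2\ge c'\tau^2/K$.

For $\xi_k=\pm1$ we have $u_k\equiv1$, and $\theta$ is a simple random walk with step $\sqrt\tau/(1+\epsilon)$. For this walk the left side of \eqref{eq:four1} equals $-2\tau J\delta/(1+\epsilon)^4\le-T\tau/(1+\epsilon)^4$. The value for the equation differs by at most $CJ\err$. The same argument gives $\err\ge c\tau\delta\ge c'\tau^{3/2}/\sqrt K$.
\end{proof}

\end{document}
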